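# Near-Exact Analysis and Near-Optimal Priority Points for EDF-Like Scheduling of Constrained-Deadline Self-Suspending Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An EDF-Like (EL) scheduler ranks each job by its release time plus a relative priority point of its task. For self-suspending tasks, the published tests for EDF and EL scheduling are only sufficient, and priority points are chosen heuristically. We show that both losses can be made arbitrarily small in polynomial time, for constrained-deadline sporadic tasks with dynamic self-suspension on one preemptive processor.

Fix $\varepsilon>0$, and let the *slowed* task set have all execution and suspension bounds multiplied by $1+\varepsilon$. First, we give a polynomial-time sufficient test for any given priority points, including those of EDF, that accepts whenever the slowed set is schedulable with these points. Second, we give a polynomial-time algorithm that finds priority points meeting all deadlines whenever any EL scheduler can schedule the slowed set. Both guarantees refer to actual schedulability. The degrees of the polynomials depend on $\varepsilon$.

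## I. Introduction

A real-time task releases a sequence of jobs, each with a deadline. A job *self-suspends* when it leaves the processor to wait, for example for an accelerator. In the *dynamic* model, only the total suspension time of a job is bounded. Suspension invalidates the classical critical instant, and many published analyses have turned out to be unsafe [2].

For Task-Level Fixed-Priority (TFP) scheduling, Chen, Nelissen and Huang [3] unify several sufficient tests. Huang et al. [4] assign priorities within a speed factor of 2 of the best TFP order, and Günzel et al. [5] assign them optimally for synchronous harmonic tasks. Chen [6] studies speedup factors in two models, depending on whether a faster platform also shortens suspensions. We use the model in which it does.

For Earliest-Deadline-First (EDF) scheduling, sufficient tests appear in [7]–[9]. Günzel, Chen and Chen [1] give one test for all EDF-Like (EL) schedulers, a family that covers EDF, FIFO and TFP. Their experiments show that tuning the priority points helps. A later EL analysis [10] has been partly refuted [11]. Chwa et al. [12] optimize such parameters for non-suspending tasks, relative to one particular sufficient test.

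This leaves two questions. How close to the truth can an efficient test come, and which priority points should be used? Without suspension, EDF is optimal, and approximation schemes exist for EDF [13] and TFP [14] analysis. With suspension, we know of no such scheme for EDF or for general EL scheduling. The test of [1] can be off by an arbitrarily large speed factor (Example 1).

Three features make EL scheduling harder than TFP scheduling. Tasks delay each other mutually, so there is no induction over tasks. Moving a release changes a priority. Finally, the design space consists of real vectors instead of orders.

**Contributions.** We consider constrained deadlines and one preemptive processor. Let $s\mathbb T$ denote the task set $\mathbb T$ with all execution *and* suspension bounds multiplied by $s$, and fix $\varepsilon\in(0,1]$.

- In Section III, we prove a comparison lemma that turns approximate workload inequalities into actual schedules.
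- In Section IV, we give a polynomial-time sufficient test for any given EL scheduler. If it rejects $\mathbb T$, then $(1+\varepsilon)\mathbb T$ can miss a deadline under that scheduler (Theorem 8).
- In Section V, we give a polynomial-time algorithm that either finds priority points that schedule $\mathbb T$ or establishes that no EL scheduler schedules $(1+\varepsilon)\mathbb T$ (Theorem 12).

Unless P = NP, neither result extends to $\varepsilon=0$, since both problems are then coNP-hard even without suspension [15].

We borrow three ideas. Replacing all but a few jobs of a task by a fluid comes from [13], [14]. Suspending only when a job would otherwise run is a standard device for the job under analysis, cf. [4]. Rounding a basic solution of a linear program follows [16].

## II. System Model

The set $\mathbb T$ consists of $n$ independent sporadic tasks $\tau_i=(C_i,S_i,D_i,T_i)$ with rational parameters $C_i>0$, $S_i\ge0$ and $0<D_i\le T_i$. We write $U_i=C_i/T_i$ and $U=\sum_iU_i$. A task parameter indexed by a job refers to that job's task.

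Time is continuous, and releases of $\tau_i$ are at least $T_i$ apart. A job $j$ has a release time $r_j$, work $c_j\le C_j$, a deadline $r_j+D_j$ and a finishing time $f_j$. It may suspend at any instants, finitely often, for a total of at most $S_j$. No minimum execution between suspensions is required.

Given relative priority points $\Pi=(\Pi_1,\dots,\Pi_n)$, job $j$ has priority point $\pi_j=r_j+\Pi_j$. The processor preemptively runs the ready job with the smallest priority point. Ties follow an arbitrary fixed order of the jobs. EDF is the case $\Pi_i=D_i$. A schedule obeying these rules is *legal*, and $\mathbb T$ is *schedulable under* $\Pi$ if no legal schedule misses a deadline. Jobs of one task cannot overlap before the first miss, so we need no precedence rule between them.

Given bounds $E_i\le D_i$, call job $j$ *late* if it is unfinished at $r_j+E_j$. A *minimal late schedule* is a legal schedule with a late job and as few jobs as possible. Its late job, the *target*, has the lowest priority, since jobs of lower priority could be deleted. Likewise, all other jobs are released before the target becomes late, and none of them is late.

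For these other jobs, let $x_j(t)$ be the work done on $j$ before $t$. Put $X_p(t)=\sum_{\pi_j\le p}x_j(t)$ and $X=X_\infty$. Whenever $j$ is ready, $j$ or a job of higher priority runs. Hence
$$X_{\pi_j}(t)-X_{\pi_j}(r_j)\ge t-r_j-S_j\qquad(r_j\le t\le f_j).\tag{1}$$
If the target belongs to $\tau_k$ and is released at $r$, then similarly
$$X(t)-X(r)\ge t-r-C_k-S_k\qquad(r\le t\le r+E_k).\tag{2}$$

**Example 1.** For constrained deadlines, the test in the arXiv version of [1] requires values $b_k\in[0,D_k)$ with
$$\widetilde R_k=C_k+S_k+b_k+\sum_{i\ne k}\left\lceil\frac{\min(D_k-C_i,\Pi_k-\Pi_i)+\widetilde R_i-b_k}{T_i}\right\rceil^+C_i\le D_k .$$
Take $m\ge5$, $\tau_1=\tau_2=(1,0,4,4)$, $\tau_3=(m,0,m^3,m^3)$ and $\Pi=(-m^3,0,4m)$. Busy intervals have length at most $2m+4<4m$. Thus $\tau_3$ never delays the other tasks, and the set is schedulable.

Now divide all execution times by any $s\in[1,m/5]$. The term for $\tau_1$ gives $\widetilde R_3\ge(m^3-1)/(4s)\ge m^2$. The term for $\tau_3$ then gives $\widetilde R_2\ge m/s>4$, so the test still rejects.

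## III. Lazy Schedules

We first show that one suspension behavior postpones work as much as possible at all priority levels simultaneously.

**Definition 2 (Lazy schedule).** Take a speed $v>0$ and finitely many jobs with work $c_j$, priority points $\pi_j$, start times $\tilde r_j$ and budgets $B_j$. From $\tilde r_j$ on, the clock of $j$ advances at rate $v$ whenever there is no activated, unfinished job $h$ with $\pi_h\le\pi_j$. Job $j$ is *activated* when its clock reaches $B_j$. Activated jobs are executed at speed $v$ in priority order, with ties in order of activation. We allow some jobs to be *parked*, meaning that they are never activated.

A job realizes this behavior by suspending exactly while its clock runs. It then uses execution time $c_j/v$ and suspension time at most $B_j/v$. Let $L_p(t)$ be the work done before $t$ on jobs with $\pi_j\le p$, and let $L=L_\infty$.

**Lemma 3 (Comparison).** *Let $r_j\le\tilde r_j$, let $x_j:\mathbb R\to[0,c_j]$ be arbitrary functions, and put $X_p=\sum_{\pi_j\le p}x_j$. Suppose that*
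$$X_{\pi_j}(t)-X_{\pi_j}(r_j)\ge v(t-r_j)-B_j$$
*whenever $\tilde r_j<t\le z$ and $x_j(t)<c_j$. Then $L_p(t)\le X_p(t)$ for all $p$ and all $t\le z$.*

*Proof.* We use induction on the number of start times strictly before $t$. Among the jobs with $\pi_j\le p$ that have received more than $x_j(t)$ work in the lazy schedule, choose $j$ with the largest priority point. If there is none, we are done.

Otherwise, $\tilde r_j<t$ and $x_j(t)<c_j$, and the clock of $j$ has run for $B_j/v$ time units. The induction hypothesis applies at $r_j$, so
$$L_{\pi_j}(t)\le L_{\pi_j}(r_j)+v(t-r_j)-B_j\le X_{\pi_j}(r_j)+v(t-r_j)-B_j\le X_{\pi_j}(t).$$
Each job $h$ with $\pi_j<\pi_h\le p$ has received at most $x_h(t)$. Adding these jobs proves the claim. ∎

To *flush* a lazy schedule at time $z$ means that no job suspends from $z$ on. Let $A(t)$ be the total work of the jobs started by $t$. If the flushed schedule is idle at $t\ge z$, then
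$$v\cdot(\text{idle time in }[z,t])=v(t-z)-\bigl(A(t)-L(z)\bigr).\tag{3}$$

## IV. Schedulability Test for EL Scheduling

Section IV-A defines certificates, which describe a deadline miss using a bounded number of jobs per task. Section IV-B extracts a certificate from any miss. Section IV-C converts any certificate into a miss of $(1+\varepsilon)\mathbb T$, and Section IV-D searches for certificates. Throughout, a *constant* depends only on $\varepsilon$.

### A. Certificates

Fix a power of two $\eta\le\varepsilon^2/2000$, and put
$$\xi=\eta^3,\qquad\delta=\eta^8,\qquad\kappa=\delta^3 .$$
For now, we assume that $U\le1-\eta$ and that each task has a *scale* $d_i$, a power of two, such that:

- **(S1)** $S_i\le d_i\le4D_i$.
- **(S2)** $\sum_{d_i\le x}C_i\le x$ for all $x>0$.
- **(S3)** $\eta d_i\le S_i+D_k+(\Pi_i-\Pi_k)^+$ for all $i,k$.

We place the release of a target of task $\tau_k$ at $-2D_k$, so its priority point is $\lambda_k=\Pi_k-2D_k$. By (S3),
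$$\eta d_j\le S_j+|r_j|\qquad\text{if }r_j\le-D_k\text{ and }\pi_j\le\lambda_k.\tag{4}$$

The *grid* consists of the times $-(1-\delta)^q$ with $q\in\mathbb Z$. Let $H_i=d_i/\xi^2$, and let $e_i$ be the last grid point not after $-\kappa d_i$. Jobs released before $-H_i$ will be represented by the fluid
$$\Phi_p(r,t)=\sum_iU_i\bigl(\min\{t,-H_i,p-\Pi_i\}-r\bigr)^+ .$$

**Definition 4 (Certificate).** A certificate of *tolerance* $\theta$ consists of a task $\tau_k$, a grid point $z\in[-D_{\max}/\eta^2,-2D_k]$, and a set of jobs satisfying four conditions.

- **(C1)** Each $\pi_j\le\lambda_k$ is a multiple of $\kappa d_j$, and $r_j=\pi_j-\Pi_j$ lies in $[-(1+\xi)H_j,\min(e_j,\xi z)]$. Minimum inter-arrival times are respected. Jobs of $\tau_k$ are released by $-2D_k-T_k$.
- **(C2)** Each job either is *carried*, which requires $e_j<z$, or *deposits* a total of at most $C_j$ at grid points in $[r_j,e_j]$. Its *end* is $e_j$ in the first case and its last deposit in the second.

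Let $Y$ be the sum of $C_j$ over the carried jobs. Let $W_p(r,t)$ be $\Phi_p(r,t)$ plus the deposits made in $[r,t]$ by jobs with $\pi_j\le p$. Put $z^*=\min\{\xi z,-(1+\eta)D_k\}$.

- **(C3)** For each job $j$ and each grid point $t$ from $r_j$ to its end,
$$W_{\pi_j}(r_j,t)\ge t-r_j-(1+\eta)S_j-\theta|r_j|.$$
- **(C4)** For each grid point $t\in[z,z^*]$,
$$Y+W_{\lambda_k}(z,t)\ge t-z-C_k-S_k-\theta|z|.$$

Condition (C3) says that each job can stay unfinished until its end. Condition (C4) says that the work left at $z$, together with later releases, starves the target. A task deposits only at times whose magnitude is within a constant factor of its scale. This locality makes the search efficient.

### B. From a Deadline Miss to a Certificate

**Proposition 5.** *If $\mathbb T$ is not schedulable under $\Pi$, there is a certificate of tolerance $7\xi$.*

*Proof.* Take a minimal late schedule for $E_i=(1-\eta)D_i$, translated so that its target is released at $z_0=-2D_k$. All other jobs satisfy (4).

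**Step 1: A lazy schedule.** Schedule the other jobs lazily with $v=1$, $\tilde r_j=r_j$ and $B_j=S_j$. Park each job that is not activated by $b_j=-\eta^4d_j$.

The activated jobs form a legal schedule with fewer jobs, so they satisfy $f_j\le r_j+E_j$. A parked job satisfies $r_j+E_j\ge b_j$, since otherwise adding it to the activated jobs would contradict minimality. Hence $r_j+T_j\ge b_j+\eta D_j>0$, so it is the last job of its task. Each task therefore has at most one released, unfinished job at any time.

**Step 2: The time $z$.** Call a grid point $y$ *saturated* if the lazy schedule idles for at most $\xi|y|$ in $[y,\xi y]$. Such a point satisfies $(1-2\xi)|y|\le U|y|+2\sum_iC_i$. By (S1) and (S2), this gives $|y|\le D_{\max}/\eta^2$.

Let $z$ be the earliest saturated grid point not after $z_0$. If there is none, let $z$ be the last grid point not after $z_0$. Then
$$A(t)-L(z)\ge t-z-C_k-S_k-\xi|z|\qquad(z\le t\le z^*).\tag{5}$$
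For saturated $z$, this follows from $A(t)\ge L(t)$. Otherwise $z_0-z\le\delta|z|$, so (5) is trivial for $t\le z_0$. For $t>z_0$, it follows from (2), because Lemma 3 and (1) give $L(z)\le L(z_0)\le X(z_0)$.

No grid point before $z$ is saturated. Considering the first grid point at or after any $y<0$, we obtain
$$z\le y/2,\quad\text{or the idle time in }[y,\xi y/2]\text{ exceeds }\xi|y|/2.\tag{6}$$

**Step 3: Old jobs.** Call $j$ *old* if $r_j<-H_j$. Let $r\le z$ and $t\ge r$. Consider the old jobs with $\pi_j\le p$ that are released by $t$ and not finished by $r$. We claim that their total work is at most
$$\Phi_p(r,t)+4\xi|r|.\tag{7}$$

Suppose that $\tau_i$ has such a job, and apply (6) with $y=-H_i$. In the first case, $|r|\ge H_i/2$. In the second, the idle time exceeds $d_i/(2\xi)>S_i$, so all old jobs of $\tau_i$ are activated and finished by $-d_i/(2\xi)$. Either way, $d_i\le2\xi|r|$. Each such task exceeds its term in $\Phi$ by at most two jobs, so (S2) gives (7).

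We keep the jobs that are not old and are released by $\xi z$.

**Step 4: Rounding priority points.** The rounding must preserve both the inter-arrival times and every delay that matters. To achieve this, we shift jobs by amounts that depend on when they finish. Define
$$\phi_j=\begin{cases}\min\{f_j,\max(r_j,z)\}&\text{if }j\text{ is activated},\\ \xi b_j/2&\text{if }j\text{ is parked}.\end{cases}$$
By (6), a job activated by time $y<0$ has $\phi_j\le\xi y/2$. In particular, every job has $\phi_j\le-\eta^7d_j/2\le e_j$.

Put $o_j=\min(f_j,z)$ for activated jobs and $o_j=\min(b_j,z)$ for parked jobs. Say that $h$ *delays* $j$ if $\pi_h\le\pi_j$ and $h$ executes during $[r_j,o_j)$, where $h=j$ is allowed.

If $h$ delays $j$, then $\phi_h\le\phi_j$. For parked $j$, this holds because $h$ is activated by $b_j$. For activated $j\ne h$, both jobs are released before $z$. Moreover, $h$ has the higher priority and never suspends after activation, so $f_h\le f_j$.

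Next, let $j,j'$ be consecutive kept jobs of one task. Then $-H_j\le\phi_j\le r_{j'}-\eta D_j$. Whether $j'$ is activated or parked, it follows that
$$\phi_{j'}-\phi_j\ge\eta D_j/2>\delta H_j .$$
Writing $g_j$ for the last grid point not after $\phi_j$, we get $g_j<g_{j'}$.

Let $\sigma_j$ be the largest power of two not exceeding $\delta^2|g_j|$. Round $\pi_j+\delta g_j$ down to a multiple $\pi'_j$ of $\sigma_j$. Put $\Delta_j=\pi_j-\pi'_j$ and $r'_j=r_j-\Delta_j$. Then
$$\delta|g_j|\le\Delta_j\le(1+\delta)\delta|g_j|.$$
If $g_h<g_j$, these bounds give $\Delta_h\ge\Delta_j$. If $g_h=g_j$, both points are rounded by the same monotone map. Hence the minimum inter-arrival times are still respected, and $\pi'_h\le\pi'_j$ whenever a kept job $h$ delays $j$.

Furthermore, $\sigma_j\ge\kappa d_j$ and $\Delta_j\ge|e_j|$. From $|\phi_j|\le\max(|r_j|,\eta^7d_j)$ and (4), we get
$$\Delta_j\le\xi\min\{H_j,\ S_j+|r_j|\}.$$
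Thus the shifted jobs satisfy (C1).

**Step 5: Deposits.** Deposit work executed before $z$ at the first grid point at or after its execution. This point is not after $e_j$, because $\phi_j\le e_j$.

If $z\le e_j$, deposit the work remaining at $z$ at the first grid point at or after $\max(r'_j,z)$. If $e_j<z$ and $j$ is activated, then $f_j=\phi_j<z$ and no work remains. If $e_j<z$ and $j$ is parked, declare it carried. This gives (C2), and (C4) follows from (5) and (7).

For (C3), fix $j$ and $t$, and put $u=\max\{r_j,\min(t,o_j)\}$. By construction, $t-u\le\eta^4d_j+\delta|r'_j|$. If $u>r_j$, the jobs delaying $j$ execute at least $u-r_j-S_j$ in $[r_j,u)$. The kept ones deposit this work in $[r_j,t]$, and the old ones are bounded by (7). Since $\Phi_{\pi_j}(r_j,t)\le\Phi_{\pi'_j}(r'_j,t)$, we get
$$W_{\pi'_j}(r'_j,t)\ge u-r_j-S_j-4\xi|r_j|.$$
This also holds trivially if $u=r_j$. Finally, $\Delta_j+\eta^4d_j\le2\xi(S_j+|r_j|)$ by (4). Substituting gives (C3) with tolerance $7\xi$. ∎

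### C. From a Certificate to a Deadline Miss

A certificate ignores processor capacity, and each of its inequalities has an error. We absorb the errors by delaying each release by $\eta|r_j|$. Stretching the time axis then undoes all these delays at once.

**Proposition 6.** *If there is a certificate of tolerance $\theta\le\eta^2/2$, then $(1+\varepsilon)\mathbb T$ is not schedulable under $\Pi$.*

*Proof.* **Step 1: Replacing the fluid.** For each task, consider jobs released at $-(1+\xi)H_i-qT_i$ for $q=1,2,\dots$, back to the earliest time in the certificate. Add those with $\pi_j+T_j\le\lambda_k$, and let each deposit $C_j$ at its release. Inter-arrival times are respected, also towards the target.

Consider a positive term $U_i(\mu-r)$ of $\Phi_p(r,t)$, where $p\le\lambda_k$. Then $H_i\le|r|$. The added releases in $[r,\mu-\xi H_i-T_i]$ supply this term up to a loss of $U_i\xi H_i+2C_i$. By (S2), replacing $\Phi$ with the added jobs loses at most $2\xi|r|$ in total.

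**Step 2: A legal schedule.** Let $c_j$ be the total deposit of $j$, or $C_j$ if $j$ is carried. Let $x_j(t)$ be its deposits strictly before $t$. Put $\alpha=\varepsilon/4$. We apply Lemma 3 with
$$\tilde r_j=(1-\eta)r_j,\qquad B_j=(1+2\eta)S_j,\qquad v=\frac{1-\alpha}{1-\eta}\le1-\eta .$$

Suppose that $\tilde r_j<t\le z$ and $x_j(t)<c_j$. Then $j$ belongs to the certificate, and either $t$ is not after its end or $j$ is carried. Let $t'\ge r_j$ be the last grid point that is before $t$ and not after the end of $j$.

We have $t-t'\le\delta|r_j|$, or else $j$ is carried and $t-t'\le|e_j|\le2\kappa d_j$. Carried jobs satisfy (4), so $t-t'\le\xi(S_j+|r_j|)$ in both cases. By (C3) at $t'$,
$$X_{\pi_j}(t)-X_{\pi_j}(r_j)\ge t-r_j-B_j-(\theta+3\xi)|r_j|\ge v(t-r_j)-B_j .$$
The last step uses $(\theta+3\xi)|r_j|\le\eta^2|r_j|\le\eta(t-r_j)$. Lemma 3 now gives $L(z)\le X(z)$.

Divide all times in the lazy schedule by $1-\eta$, keeping the priority points. The result is a lazy schedule with start times $r_j$ and speed $1-\alpha$. By time $z'=z/(1-\eta)$, it has done at most $X(z)$ work. Flush it at $z'$. Since $(1+2\eta)/(1-\alpha)<1+\varepsilon$, this is a legal schedule of $(1+\varepsilon)\mathbb T$.

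**Step 3: The miss.** Release a job of $\tau_k$ at $-2D_k+\alpha D_k/10$. It has the lowest priority. Let $t$ be an instant between its release and its deadline at which the schedule of the other jobs is idle. Put $\rho=(t+(1+\eta)D_k)^+$.

Applying (C4) at the last grid point not after $\min(t,z^*)$ gives
$$A(t)-X(z)\ge t-z-C_k-S_k-\rho-(\theta+4\xi)|z|.$$
With (3) and $z-z'\le2\eta|z|$, we obtain
$$(1-\alpha)(\text{idle time in }[z',t])\le C_k+S_k+\rho+3\eta|z|-\alpha(t-z).$$

Since $|z|\ge2D_k$, we have $t-z\ge\alpha|z|/20$, and hence $\alpha(t-z)/2\ge3\eta|z|$. If $\rho>0$, then $t-z\ge D_k/2$, and hence $\alpha(t-z)/2\ge(\alpha/10+\eta)D_k\ge\rho$.

The idle time available to the new job is therefore at most
$$(C_k+S_k)/(1-\alpha)<(1+\varepsilon)(C_k+S_k).$$
If the job suspends during the first $(1+\varepsilon)S_k$ of this time and needs its full execution time, it misses its deadline. ∎

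### D. Searching for a Certificate

*Group* $m$ consists of the tasks with $d_i=2^m$. Their releases and deposits lie in the *span* $[-2^{m+1}/\xi^2,-\kappa2^m]$. Let the constant $N_0$ bound both the number of grid points in a span and the number of jobs per task. The latter is bounded because $T_i\ge d_i/4$. Put
$$\omega=\frac{\xi\kappa}{2N_0},\qquad R=\frac{N_0^2}{\omega},\qquad\omega'=\frac{\omega}{N_0(R+1)} .$$
Only groups with $\kappa2^m\le|r|$ deposit at or after time $r$. Summing a geometric series gives the following rule.

> **Rounding rule.** Suppose that, for every group $m$, grid point and level $p$, the group's deposit with priority points at most $p$ changes by at most $\omega2^m$. Then $W_p(r,t)$ changes by at most $\xi|r|$.

A *pattern* of a task specifies its jobs, which of them are carried, and their deposits in multiples of $\omega C_i/N_0$. Each task has a constant number of patterns.

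A *profile* of group $m$ assigns a nondecreasing step function $P_t(p)$ to each grid point $t$ of its span. The function starts at zero, and its values are multiples of $\omega2^m$ up to $N_02^m$. It jumps only at priority points that occur in the group's patterns. A profile has at most $R$ jumps, so there are polynomially many profiles.

A choice of patterns *covers* the profile if its deposit at $t$ with priority points at most $p$ is always at least $P_t(p)$. This amounts to at most $R$ linear inequalities.

Given $k$, $z$ and profiles for all groups, let $\widehat W$ be $W$ with deposits replaced by profiles. Call a task *big* if $C_i>\omega'd_i$, and *small* otherwise. By (S2), a group has at most $1/\omega'$ big tasks. A pattern is *admissible* if it satisfies (C1)–(C3) with $\widehat W$. If $\tau_k$ is small, we omit the last sentence of (C1).

Let each big task choose an admissible pattern, and each small task a convex combination of admissible patterns. Define $Y_m$ as the largest carried work of group $m$ over all such choices that cover its profile, or $-\infty$ if there is none. It can be computed by solving a constant number of linear programs.

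A *relaxed certificate* consists of $k$, $z$ and profiles such that (C4) holds with $\widehat W$ and $Y=\sum_mY_m$. Its tolerance applies to both (C3) and (C4).

**Lemma 7.** *A certificate of tolerance $\theta$ yields a relaxed certificate of tolerance $\theta+2\xi$. A relaxed certificate of tolerance $\theta$ yields a certificate of tolerance $\theta+\xi$.*

*Proof.* For the first claim, round deposits down to obtain patterns, and round their cumulative sums down to obtain profiles. The rounding rule applies to each step.

For the second, take a basic optimal solution for each group. There is one equation per small task and at most $R$ further constraints, so at most $R$ tasks mix patterns. Give each of them a pattern from its support with the most carried jobs. If $\tau_k$ is small, delete its jobs; none is carried, since $e_k>z$. Carried work does not decrease, and deposits fall by at most $(R+1)N_0\omega'2^m=\omega2^m$. The rounding rule completes the proof. ∎

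**Theorem 8 (Near-exact test).** *For every fixed $\varepsilon\in(0,1]$, there is a polynomial-time test for constrained-deadline task sets $\mathbb T$ and rational vectors $\Pi$ with the following properties. If it accepts, $\mathbb T$ is schedulable under $\Pi$. If it rejects, $(1+\varepsilon)\mathbb T$ is not schedulable under $\Pi$.*

*Proof.* Put $G_i=\sum_{\Pi_h\le\Pi_i}C_h$. Reject if $U>1-\eta$, if some $S_i>D_i$, or if $G_i>D_k+(\Pi_i-\Pi_k)^+$ for some $i,k$.

The first two rejections are clearly justified. In the third, we may assume $\Pi_i\ge\Pi_k$, replacing $i$ by $k$ otherwise. Release all tasks $h\ne k$ with $\Pi_h\le\Pi_i$ at time $0$. Release $\tau_k$ at $\Pi_i-\Pi_k$ and let it lose ties. It cannot finish before $G_i$, so it misses its deadline.

Otherwise, let $d_i$ be the smallest power of two that is at least $\max(S_i,G_i)$. The checks above give (S1) and (S3). For (S2), consider the task with the largest $\Pi_i$ among those with $d_i\le x$. The sum in (S2) is at most its value $G_i\le x$.

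Now reject exactly if a relaxed certificate of tolerance $9\xi$ exists. Correctness follows from Propositions 5 and 6 and Lemma 7.

It remains to decide existence. Enumerate $k$, $z$ and the profiles of the constantly many groups whose spans meet $[z,\xi z]$. These are polynomially many choices, and they fix (C4) except for $Y$. For a constant $w$, the value $Y_m$ depends only on the profiles of groups $m-w,\dots,m+w$, since other spans are disjoint from that of group $m$. Maximizing $\sum_mY_m$ is therefore a longest-path problem in a layered graph whose nodes are tuples of $2w$ consecutive profiles. This graph has polynomial size. ∎

## V. Assignment of Relative Priority Points

We now optimize $\Pi$. Section V-A shows that a speed margin pays for rounding and for limited changes of priority. Section V-B uses this to confine the priority points to a constant number of locations at every scale. Section V-C searches all such vectors.

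We may assume $S_i\le D_i$. Put $\beta=\varepsilon^2/200$, and fix a power of two $\gamma<1$ with
$$2\gamma\bigl(4+3\log_2(1/\gamma)\bigr)\le\beta .$$
In this section, $d_i$ is the power of two in $[D_i,2D_i)$.

Obtain $\widehat{\mathbb T}$ by rounding $D_i$ and $T_i$ down, and $S_i$ up, to positive multiples of $\gamma d_i$. Any vector that schedules $\widehat{\mathbb T}$ also schedules $\mathbb T$. The set $\mathbb T'=(1+\gamma)\widehat{\mathbb T}$ has constrained deadlines and satisfies
$$C'_i\le(1+\beta)C_i,\quad S'_i\le S_i+\beta D_i,\quad D'_i\ge(1-\beta)D_i,\quad T'_i\ge(1-\beta)T_i .$$

### A. Robustness of Priority Points

Two jobs of $\mathbb T'$ *meet* if their open release-to-deadline windows intersect. Job $h$ *precedes* $j$ if $\pi_h\le\pi_j$. For vectors $\Pi^0$ and $\Pi$, say that $j$ *gains* $h$ if they meet and $h$ precedes $j$ under $\Pi$ but not under $\Pi^0$. We call $\Pi$ *close* to $\Pi^0$ if, in every release sequence of $\mathbb T'$, each job $j$ gains at most $\beta D_j$ work.

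**Lemma 9.** *Let $(1+\varepsilon)\mathbb T$ be schedulable under $\Pi^*$. Put $a=1-\varepsilon/4$ and $\zeta=\varepsilon/10$, and let $\Pi^0_i=a\Pi^*_i+\ell_i$ with $\ell_i\in[\zeta D_i,2\zeta D_i]$. Then $\mathbb T'$ is schedulable under every vector $\Pi$ close to $\Pi^0$.*

*Proof.* Suppose not. Take a minimal late schedule of $\mathbb T'$ under $\Pi$ for $E_i=D'_i$, with a target of $\tau_k$ released at $z$. Keep the other jobs that precede the target under $\Pi^0$, and define $\pi_j$ and $X_p$ for them using $\Pi^0$. All non-target jobs execute within their windows. By closeness, (1) and (2) therefore become
$$X_{\pi_j}(t)-X_{\pi_j}(r_j)\ge t-r_j-S_j-2\beta D_j,$$
$$X(t)-X(z)\ge t-z-(1+\beta)C_k-S_k-2\beta D_k .$$

Use a lazy schedule with $v=1-\zeta$, $B_j=S_j$ and $\tilde r_j=\min\{r_j+\ell_j,\max(r_j,z)\}$. If $\tilde r_j<t\le z$, then $\zeta(t-r_j)\ge\zeta^2D_j=2\beta D_j$. So Lemma 3 gives $L(z)\le X(z)$. Flush at $z$, and release the target at $z+\ell_k$.

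Regard the start times as releases under $a\Pi^*$. The target and all jobs started before $z$ keep their priority points. The remaining priority points can only decrease, which does not affect idle times after the flush. Moreover,
$$1-\beta-2\zeta\ge a\qquad\text{and}\qquad(1+\beta)/v<a(1+\varepsilon).$$
We thus obtain a legal schedule of $(1+\varepsilon)\mathbb T$ under $\Pi^*$, with all time quantities multiplied by $a$.

The target's new window lies within $[z+\zeta D_k,z+D'_k]$. For $t\ge z$, we have $A(t)-L(z)\ge X(t)-X(z)$. By (3), the idle time in the window is at most
$$(1+\beta)(C_k+S_k)/v<a(1+\varepsilon)(C_k+S_k).$$
A target that loses ties can therefore miss its deadline, a contradiction. ∎

### B. Thin Priority Points

An *$x$-cell* is an interval between consecutive multiples of $x$. Let $I_i=[\Pi_i-d_i,\Pi_i]$, $M=2/\gamma+2$ and $N=14M$. A vector is *aligned* if each $\Pi_i$ is a multiple of $\gamma d_i$. It is *thin* if, for every power of two $x$, the intervals $I_i$ with $d_i\le x$ are covered by $N$ closed $x$-cells.

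**Lemma 10 (Normal form).** *If some EL scheduler schedules $(1+\varepsilon)\mathbb T$, then $\mathbb T'$ is schedulable under an aligned, thin vector in $[0,Nd_{\max}]^n$.*

*Proof.* Choose the $\ell_i$ in Lemma 9 so that $\Pi^0$ is aligned. By that lemma, $\mathbb T'$ is schedulable under $\Pi^0$. Hence $U'\le1$ and $\sum_{d_i\le x}C'_i\le x$. It suffices to construct a suitable vector close to $\Pi^0$. We use the following fact.

> (∗) If $I_h$ lies below $I_j$, possibly touching it, then a job of $\tau_h$ has a strictly smaller priority point than every job of $\tau_j$ that it meets.

Choose at most $1/\gamma+2$ *anchors* among the $\Pi^0_i$, including the smallest and the largest. Choose them so that each open *band* between consecutive anchors contains utilization at most $\gamma$.

**Construction.** We process $x=d_{\min},2d_{\min},\dots,d_{\max}$. At stage $x$, tasks with $d_i<x$ are *placed*, and tasks with $d_i=x$ are *new*. By induction, the placed intervals are covered by $N$ cells of length $x/2$.

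Extend the anchors to at most $M$ *marks*, so that the placed and new tasks strictly between consecutive marks have total execution bound at most $\gamma x$. For each mark, add an $x$-cell containing it and both neighboring cells to the cover. Discard components that lie entirely outside the range of the marks, since they contain no placed interval. Then perform two moves.

1. From lowest to highest, slide each component without a mark down until it touches the previous component. Its placed tasks move with it. This leaves at most $M$ *pieces*, of total length at most $Nx/2+3Mx$.
2. In each gap $(y,y')$ between pieces, lower every new task with $\Pi_i\in(y+x,y')$ to $y+x$.

All placed and new intervals now lie within distance $x$ of a piece. They are covered by at most $N/2+3M+4M=N$ cells of length $x$. Slides are multiples of $x/2$, so alignment and the earlier covers are preserved. Tasks only move down. Each moved task stays strictly between two consecutive marks, which are at least $2x$ apart.

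After the last stage, slide the components of the cover together and translate them into $[0,Nd_{\max}]$. By (∗), this changes no order between meeting jobs.

**Closeness.** Suppose that $j$ gains $h$. Consider a move, at stage $x$, in which $h$ starts to precede $j$. The task of $h$ is lowered in this move.

We claim that $x\le d_j$. Otherwise, the task of $j$ is placed. Move 1 preserves the order between meeting jobs of placed tasks, by rigidity and (∗). In Move 2, $I_j$ lies below $y$ or above $y'$. By (∗), either $h$ does not precede $j$ afterwards, or it already did before. This proves the claim.

Before the move, the task of $j$ is therefore still at $\Pi^0_j$. The task of $h$ must reach or pass the point $\mu=\Pi^0_j+r_j-r_h$. Since the jobs meet and $d_h\le d_j$, this point lies in $V=(\Pi^0_j-d_j,\Pi^0_j+d_j)$. It also lies in the band $\mathcal B_h$ of that task. Hence the jobs gained from this task have total work at most
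$$C'_h+U'_h\,|V\cap\mathcal B_h| .$$

The second terms sum to at most $\gamma|V|=2\gamma d_j$. For the first terms, note that $V$ meets at most $3d_j/x$ inter-mark intervals of length at least $2x$. Stage $x$ thus contributes at most $\min(x,3\gamma d_j)$. Summing over $x\le d_j$ gives at most $2\gamma d_j+3\gamma d_j\log_2(1/\gamma)$. By the choice of $\gamma$, the total gain is at most $\beta D_j$. ∎

### C. Searching for Priority Points

We apply Section IV to $\widehat{\mathbb T}$, with $\gamma$ in place of $\varepsilon$ and with the present scales. Task parameters now refer to $\widehat{\mathbb T}$. If $U>1-\eta$ or (S2) fails, no scheduler can schedule $(1+\varepsilon)\mathbb T$. Otherwise, all assumptions of Section IV hold for every $\Pi$, because $S_i\ge\gamma d_i$.

The *frame* at level $m$ is the set of half-open $2^m$-cells that contain some $\lambda_i$ with $d_i\le2^m$. A *candidate* is an aligned vector in $[0,Nd_{\max}]^n$ whose frames have at most $3N$ cells each. The vector of Lemma 10 is a candidate.

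**Lemma 11.** *In polynomial time, one can either find a candidate with no relaxed certificate of tolerance $9\xi$, or establish that every candidate has a relaxed certificate of tolerance $21\xi$.*

*Proof.* We encode candidates as words, construct a deterministic checker with polynomially many states, and search for an accepted word.

**Step 1: Encoding.** Round utilizations up to multiples of $\xi/n$. Label each frame cell at level $m$ with the rounded utilization of its tasks with $d_i\le2^m$.

The *class* of a task is $(\Pi_i,S_i,D_i,\min(T_i,2H_i))$. Given its frame, a group has a constant number of possible classes, and hence of profiles. Small tasks of the same group and class have the same admissible patterns, up to the factor $C_i$. The linear programs therefore need only their total execution bound.

The *summary* of a group records the class of each big task and this total for each class. We accumulate totals in task order, rounding up to a power of $1+\omega'/(2n)$ after each addition. They are overestimated by a factor of at most $1+\omega'$.

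Letter $m$ consists of the frame, its labels and the summary. The frame is specified by selecting halves of the cells at level $m+1$. There are polynomially many possible letters at each level. The word starts at a sufficiently large constant multiple of $d_{\max}$ and ends with empty frames.

A word with positive labels describes a candidate exactly if every group $m$ has an assignment to classes that produces two things: its summary, and the differences between the labels at levels $m$ and $m-1$. A dynamic program over the tasks decides this and finds an assignment. It stores a constant number of counters, each with polynomially many values.

**Step 2: Approximations.** The checker looks for a relaxed certificate of tolerance $15\xi$, with four modifications.

(a) *Fluid.* Only tasks with $d_i\le\xi^2|r|$ contribute to $\Phi_p(r,t)$. Let $x$ be the largest power of two not exceeding this bound. Replace each such $\Pi_i$ by the left end of the $x$-cell containing $\lambda_i$. Replace $H_i$ by zero if $H_i\le\xi|r|$, and use rounded utilizations. The error is at most $3\xi|r|$, and the result is determined by a constant number of consecutive labelled frames.

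(b) *Execution bounds.* Use the totals from the summaries. This overestimates deposits by at most $\omega2^m$. Lowering the profiles by one step corrects this, at a cost of $\xi$ in tolerance.

(c) *Carried work.* Round the running sum of the $Y_m$ up to a power of $1+\xi/(4n)$ after each positive addition. Together with (b), this overestimates $Y$ by a factor of at most $1+\xi$. The right side of (C4) is at most $|z|$, so the cost in tolerance is at most $\xi$.

(d) *Target.* Let $x_z$ be the largest power of two not exceeding $\kappa\xi^3|z|/2$. If $d_k\le x_z$, ignore $C_k+S_k$ and replace $\lambda_k$ by the left end of its $x_z$-cell. By (C1), every task with a job has $\kappa d_i\ge x_z$. Thus $\tau_k$ has no job, and no comparison with a job's priority point changes. Also, $z^*=\xi z$.

If $d_k>x_z$, then $\tau_k$ belongs to one of constantly many groups, since $d_k\le2|z|$. Identify it individually if it is big. If it is small, identify it by its class and ignore $C_k$. In all cases, the error is at most $\xi|z|$.

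The total error is at most $6\xi$. The checker therefore rejects every candidate with a relaxed certificate of tolerance $9\xi$. It rejects only candidates with one of tolerance $21\xi$.

**Step 3: Memory.** Call group $m$ *remote* from $z$ if $\kappa2^m\ge2|z|$. Its admissible patterns then do not depend on $z$. They depend on the target only through the $\kappa2^m$-cell containing $\lambda_k$. This is a frame cell, because $d_k\le2|z|$.

For each such cell $c$ and each tuple $\mathbf P$ of profiles of groups $m-w,\dots,m+w-1$, define $F_m(c,\mathbf P)$. It is the largest rounded value of $\sum_{m'\ge m}Y_{m'}$ over all profiles of the larger groups, treating all groups $m'\ge m$ as remote. The table $F_m$ has constantly many entries, each with polynomially many possible values. It can be computed from $F_{m+1}$ and a constant number of letters around level $m$.

Given $z$, let $m$ be the smallest remote level. By (C1), only constantly many groups below $m$ can have jobs, and all smaller groups have zero profiles. The checker enumerates the profiles of these groups and the targets in (d). It then evaluates (C4) using $F_m$. Again, this needs only a constant number of letters around level $m$.

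The checker thus keeps only a constant number of recent letters and tables. It does not need absolute cell positions. For a constant $K$, every priority value used at level $m$ lies within $K2^m$ of a frame cell, and every time interval used has length at most $K2^m$. It suffices to store the order of the cells and their gaps, capped at a sufficiently large constant multiple of $2^m$. A capped gap remains capped at the next finer level.

Hence the checker has polynomially many states, and its transitions are computable in polynomial time. Restrict the transitions to those that pass the consistency check of Step 1. A reachability search then finds an accepted candidate if one exists. ∎

**Theorem 12 (Near-optimal priority points).** *For every fixed $\varepsilon\in(0,1]$, there is a polynomial-time algorithm that takes a constrained-deadline task set $\mathbb T$ and does one of the following:*

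1. *It returns rational relative priority points under which $\mathbb T$ is schedulable.*
2. *It correctly reports that $(1+\varepsilon)\mathbb T$ is not schedulable under any $\Pi\in\mathbb R^n$.*

*Proof.* Perform the preliminary checks and run Lemma 11. If it returns a vector, then by Lemma 7 there is no certificate of tolerance $7\xi$. By Proposition 5, the vector schedules $\widehat{\mathbb T}$, and hence $\mathbb T$.

Otherwise, every candidate has a certificate of tolerance $22\xi\le\eta^2/2$, again by Lemma 7. By Proposition 6, no candidate schedules $(1+\gamma)\widehat{\mathbb T}=\mathbb T'$. By Lemma 10, no EL scheduler schedules $(1+\varepsilon)\mathbb T$. ∎

## VI. Conclusion

For constrained-deadline tasks with dynamic self-suspension on one processor, both the analysis and the design of EL schedulers admit polynomial-time approximation schemes. The accuracy is measured by a common factor on execution and suspension times. The computation is offline, and the resulting scheduler needs only one number per task at run time.

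The exponents are very large, and we have not implemented the algorithms. Our proofs cover neither the deadlines beyond the period that [1] allows nor a speedup that leaves suspension times unchanged. We leave both extensions open for general EL scheduling, along with schemes of practical running time.
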